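\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}
\def\I{\mathbf{1}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}

\begin{document}
\title{Trace Representations and Product States for Layer Cake Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For matrices and $\alpha>1$, Liu, Hirche and Cheng proved a trace representation of the layer cake R\'enyi divergence $D_\alpha$ and deduced that it is at most the sandwiched divergence. We prove trace representations for all pairs of normal states on any von Neumann algebra, for $\alpha>1$ and for all $f$-divergences with differentiable convex $f$. In the same generality, we strengthen the comparison to an identity: for $\alpha>1$, the sandwiched divergence is the supremum of $D_\alpha(\rho\otimes\rho'\Vert\sigma\otimes\sigma')-D_\alpha(\rho'\Vert\sigma')$ over density matrices $\rho'\ll\sigma'$. We also show that $D_\alpha$, $\alpha>1$, is superadditive when $\rho'$ is pure. For matrices, we prove that the quasi divergence is supermultiplicative for $0<\alpha<2$ when one factor is a qubit pair or contains a pure state, and for $\alpha=2$ without restriction. Supermultiplicativity for all pairs and orders remains open.
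\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Classical divergences are averages of functions of a likelihood ratio. Noncommuting states have no canonical likelihood ratio, but they do have optimal tests. These are described by the hockey-stick divergences $E_\gamma(\rho\Vert\sigma)=\Tr[(\rho-\gamma\sigma)_+]$. Building on Frenkel's formula \cite{Fre}, Hirche and Tomamichel \cite{HT} used them to define quantum $f$-divergences. For a differentiable convex $f$ on $(0,\infty)$ with $f(1)=0$, the definition reads
\begin{equation}\label{eq:Df}
D_f(\rho\Vert\sigma)=\int_1^\infty E_\gamma(\rho\Vert\sigma)\,\d f'(\gamma)+\int_0^1\gamma E_{1/\gamma}(\sigma\Vert\rho)\,\d f'(\gamma).
\end{equation}
The associated R\'enyi divergence is $D_\alpha=\frac1{\alpha-1}\log Q_\alpha$, where
\begin{equation}\label{eq:Q}
Q_\alpha(\rho\Vert\sigma)=
\begin{cases}
\alpha(\alpha-1)\int_0^\infty\gamma^{\alpha-2}E_\gamma(\rho\Vert\sigma)\,\d\gamma,&\alpha>1,\\[2pt]
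\alpha(1-\alpha)\int_0^\infty\gamma^{\alpha-2}\big(1-E_\gamma(\rho\Vert\sigma)\big)\,\d\gamma,&0<\alpha<1.
\end{cases}
\end{equation}

Liu, Hirche and Cheng \cite{LHC} identified these quantities with layer cake integrals of Neyman--Pearson error probabilities. They then settled a conjecture of Beigi, Hirche and Tomamichel \cite{BHT}: for density matrices and $\alpha>1$,
\begin{equation}\label{eq:LHC}
Q_\alpha(\rho\Vert\sigma)=(\alpha-1)\int_0^\infty\Tr\Big[\big((\sigma+t\I)^{-1/2}\rho\,(\sigma+t\I)^{-1/2}\big)^\alpha\Big]\d t\ \le\ \widetilde Q_\alpha(\rho\Vert\sigma);
\end{equation}
see \cite[Theorem 4.3 and Proposition 4.5]{LHC}. Here $\widetilde Q_\alpha$ is the sandwiched quasi divergence \cite{MDS,WWY}, and $\widetilde D_\alpha=\frac1{\alpha-1}\log\widetilde Q_\alpha$.

Later work has gone in several directions. For matrices, Yoeli and Gour \cite{YG} obtained a trace representation of $D_f$ by counting eigenvalues, and Schmitt \cite{Sch} derived integral formulas from Hein\"avaara's tracial joint spectral measure \cite{Hei}. On von Neumann algebras, the divergences \eqref{eq:Df} and Frenkel's formula were studied in \cite{CFLS,KSLC}. Hiai, Mosonyi and Tomamichel \cite{HMT} extended the layer cake representation to that setting, as well as the regularization of $D_\alpha$ to $\widetilde D_\alpha$ for orders $\alpha>1$ in the effective domain.

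To our knowledge, \eqref{eq:LHC} has not been extended in this way. Its ingredients, the trace and the shifted density $\sigma+t\I$, do not exist on a type III algebra. Also, $D_\alpha$ is not additive, and \eqref{eq:LHC} does not say how it changes when one system is added to another. We address both points.

\bigskip

Our first result is a trace representation on an arbitrary von Neumann algebra. Let $h_\rho,h_\sigma$ be the Haagerup densities of two normal states and let $\tau$ be the canonical trace of the crossed product. Then
\begin{equation}\label{eq:intro1}
\boxed{\ Q_\alpha(\rho\Vert\sigma)=(\alpha-1)\,\tau\Big[\big((\I+h_\sigma)^{-1/2}h_\rho(\I+h_\sigma)^{-1/2}\big)^\alpha\Big],\qquad\alpha>1.\ }
\end{equation}
No faithfulness, domination or finiteness is assumed, and a similar formula holds for $D_f$. For matrices, \eqref{eq:intro1} is the equality in \eqref{eq:LHC}, with the integral over $t$ absorbed into $\tau$.

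Next, we tensor $(\rho,\sigma)$ with density matrices $\rho'\ll\sigma'$, where $\ll$ denotes inclusion of supports. On any von Neumann algebra and for every $\alpha>1$, we prove
\begin{align}
\sup_{\rho'\ll\sigma'}\big\{D_\alpha(\rho\otimes\rho'\Vert\sigma\otimes\sigma')-D_\alpha(\rho'\Vert\sigma')\big\}&=\widetilde D_\alpha(\rho\Vert\sigma),\label{eq:intro2}\\
\min_{\rho'\ll\sigma',\ \rho'\text{ pure}}\big\{D_\alpha(\rho\otimes\rho'\Vert\sigma\otimes\sigma')-D_\alpha(\rho'\Vert\sigma')\big\}&=D_\alpha(\rho\Vert\sigma).\label{eq:intro3}
\end{align}
The supremum is approached along a sequence of pairs, with $\rho'$ pure, that depends only on $\alpha$. Thus the two quantities compared in \eqref{eq:LHC} give the sharp bounds on one increment, and the sandwiched divergence is recovered from a single copy of $(\rho,\sigma)$.

Equation \eqref{eq:intro3} is an instance of the inequality
\begin{equation}\label{eq:super}
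Q_\alpha(\rho\otimes\rho'\Vert\sigma\otimes\sigma')\ge Q_\alpha(\rho\Vert\sigma)\,Q_\alpha(\rho'\Vert\sigma'),
\end{equation}
which means superadditivity of $D_\alpha$ for $\alpha>1$ and subadditivity for $\alpha<1$. For matrices and $\alpha\in(0,1)\cup(1,2)$, we prove \eqref{eq:super} whenever some real linear combination of $\I,\rho',\sigma'$ has rank one. This covers all noncommuting qubit pairs and all pairs containing a pure state. For $\alpha=2$ we prove it for all matrices. We do not prove \eqref{eq:super} in general. The closest earlier result is the supermultiplicativity of the noncommutative minimum, due to Nuradha et al.\ \cite{NBHWX}. That inequality can be strict for commuting states, whereas \eqref{eq:super} is then an equality.

Section~\ref{sec:prelim} collects the operator algebraic tools. The trace representations are proved in Section~\ref{sec:trace}, the identity \eqref{eq:intro2} in Section~\ref{sec:sandwiched}, and the cases of \eqref{eq:super} in Section~\ref{sec:super}. Section~\ref{sec:conclusions} discusses what remains open.

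\section{Preliminaries and basic properties}\label{sec:prelim}

We recall Haagerup's construction; see \cite{Haa} and \cite[Chapter II]{Ter}. Let $\M$ be a von Neumann algebra and $\N$ its crossed product by a modular group. Then $\N$ has a dual action $(\theta_s)_{s\in\mathbb R}$ with fixed point algebra $\M$, and a faithful normal semifinite trace $\tau$ with $\tau\circ\theta_s=\e^{-s}\tau$. All sums and products below are taken in the $*$-algebra of $\tau$-measurable operators. For self-adjoint $x,y$ we write $\{x>y\}$ for the spectral projection of $x-y$ on $(0,\infty)$.

The space $L^p(\M)$ consists of the measurable $x$ with $\theta_s(x)=\e^{-s/p}x$. There is a linear order isomorphism $\omega\mapsto h_\omega$ from $\M_*$ onto $L^1(\M)$ that preserves Jordan decompositions and supports, and one sets $\tr h_\omega=\omega(\I)$. For $\omega\ge0$, $\gamma>0$ and $0\le x\in\N$,
\begin{equation}\label{eq:H}
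\tau\{h_\omega>\gamma\}=\frac{\omega(\I)}\gamma,\qquad
\tau\big[h_\omega^{1/2}xh_\omega^{1/2}\big]=\omega\Big(\int_{\mathbb R}\theta_s(x)\,\d s\Big).
\end{equation}
Let $s(\sigma)$ be the support of a normal state $\sigma$. For a bounded Borel function $\kappa\ge0$ with $\kappa(0)=0$, the second identity gives
\begin{equation}\label{eq:kappa}
\tau\big[h_\omega^{1/2}\kappa(h_\sigma)h_\omega^{1/2}\big]=\omega(s(\sigma))\int_0^\infty\kappa(b)\,\frac{\d b}b.
\end{equation}

If $\M$ is semifinite with trace $\Tr$, and functionals are identified with their densities, then
\begin{equation}\label{eq:semifinite}
\N=\M\,\bar\otimes\,L^\infty(0,\infty),\qquad\tau=\int_0^\infty\Tr[\,\cdot\,]\,\d t,\qquad h_\omega(t)=\omega/t.
\end{equation}
For any $\M$, the crossed product of $\M\otimes M_m(\mathbb C)$ is $\N\otimes M_m(\mathbb C)$, with trace $\tau\otimes\Tr$ and $h_{\rho\otimes\rho'}=h_\rho\otimes\rho'$.

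We use the standard properties of measurable operators from \cite{FK}: H\"older's inequality, the identity $\tau[(z^*z)^r]=\tau[(zz^*)^r]$, and the monotonicity of $x\mapsto\tau[x^r]$ on positive operators, for $r>0$. We also use Kosaki's form of the Araki--Lieb--Thirring inequality \cite{Kos}: for measurable $x,c\ge0$,
\begin{equation}\label{eq:ALT}
\tau\big[(c^{1/2}xc^{1/2})^r\big]\le\tau\big[x^{r/2}c^rx^{r/2}\big],\qquad r\ge1.
\end{equation}

For normal states put $E_\gamma(\rho\Vert\sigma)=(\rho-\gamma\sigma)_+(\I)$, and define $D_f$ and $Q_\alpha$ by \eqref{eq:Df} and \eqref{eq:Q}. For $\alpha>1$ write $q=(\alpha-1)/\alpha$. Following \cite{BST,Jen1},
\begin{equation}\label{eq:sand}
\widetilde Q_\alpha(\rho\Vert\sigma)=\tr x^\alpha\quad\text{if}\quad h_\rho=h_\sigma^{q/2}xh_\sigma^{q/2}\ \text{ with }\ 0\le x\in s(\sigma)L^\alpha(\M)s(\sigma),
\end{equation}
and $\widetilde Q_\alpha=\infty$ if there is no such $x$. In both cases Jen\v cov\'a's variational formula \cite{Jen2} holds:
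\begin{equation}\label{eq:var}
\widetilde Q_\alpha(\rho\Vert\sigma)=\sup_{0\le a\in\M}\Big\{\alpha\rho(a)-(\alpha-1)\tr\big(h_\sigma^{q/2}ah_\sigma^{q/2}\big)^{1/q}\Big\}.
\end{equation}

The last tool is Sylvester's law of inertia for measurable operators. We include a proof for completeness.

\begin{lemm}\label{lem:inertia}
Let $x=x^*$ and $c$ be measurable. Then $\tau\{c^*xc>0\}\le\tau\{x>0\}$, with equality if $c$ has a measurable inverse.
\end{lemm}
\begin{proof}
Suppose first that $y\le z$, and let $p=\{y>0\}\wedge(\I-\{z>0\})$. Then $0\le py_+p=pyp\le pzp\le0$. Hence $y_+^{1/2}p=0$, and so $p=0$. By Kaplansky's formula, $\{y>0\}$ is equivalent to a subprojection of $\{z>0\}$.

Apply this to $y=c^*xc$ and $z=c^*x_+c$. The support of $z$ is equivalent to that of $x_+^{1/2}cc^*x_+^{1/2}$, which lies under $\{x>0\}$. This proves the inequality. For the equality, apply it again with $c^{-1}$.
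\end{proof}

\section{Trace representations on von Neumann algebras}\label{sec:trace}

Let $\rho,\sigma$ be normal states on $\M$. Define positive measurable operators by
\[
R_y=(\I+yh_\sigma)^{-1/2}h_\rho(\I+yh_\sigma)^{-1/2}\quad(y>0),\qquad
\Delta=(\I+h_\sigma)^{-1/2}(\I+h_\rho)(\I+h_\sigma)^{-1/2}.
\]
For a Borel function $\varphi\ge0$, we read $\tau[\varphi(\Delta)]$ as the integral of $\varphi$ against the trace of the spectral measure of $\Delta$.

\begin{theo}[Trace representations]\label{thm:trace}
Let $\rho,\sigma$ be normal states on any von Neumann algebra. For $\alpha>1$ and $y>0$,
\begin{equation}\label{eq:traceQ}
(\alpha-1)\,\tau[R_y^\alpha]=y^{1-\alpha}Q_\alpha(\rho\Vert\sigma).
\end{equation}
For every differentiable convex $f$ on $(0,\infty)$ with $f(1)=0$,
\begin{equation}\label{eq:tracef}
D_f(\rho\Vert\sigma)=\tau\big[\hat f(\Delta)\big],\qquad\hat f(x)=(x-1)f'(x)-f(x).
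\end{equation}
Both identities hold in $[0,\infty]$.
\end{theo}
\begin{proof}
We combine the counting argument that Yoeli and Gour \cite{YG} gave for matrices with \eqref{eq:H}. The operators $(\I+yh_\sigma)^{\pm1/2}$ are measurable. By Lemma~\ref{lem:inertia}, for $\gamma>0$,
\begin{equation}\label{eq:count}
\tau\{R_y>\gamma\}=\tau\{h_\rho-\gamma yh_\sigma>\gamma\}=\tau\{h_{(\rho-\gamma y\sigma)_+}>\gamma\}=\frac{E_{\gamma y}(\rho\Vert\sigma)}\gamma.
\end{equation}
Integrating against $\alpha(\alpha-1)\gamma^{\alpha-1}\,\d\gamma$ gives \eqref{eq:traceQ}.

The same argument gives
\begin{align*}
\tau\{\Delta>\gamma\}&=\tau\{h_\rho-\gamma h_\sigma>\gamma-1\}=\frac{E_\gamma(\rho\Vert\sigma)}{\gamma-1},&&\gamma>1,\\
\tau\{\gamma>\Delta\}&=\tau\{\gamma h_\sigma-h_\rho>1-\gamma\}=\frac{\gamma E_{1/\gamma}(\sigma\Vert\rho)}{1-\gamma},&&0<\gamma<1.
\end{align*}
The operator $\Delta$ is injective, the measure $\d f'$ has no atoms, and $\hat f(x)=\int_1^x(\gamma-1)\,\d f'(\gamma)\ge0$. Tonelli's theorem now turns the right side of \eqref{eq:tracef} into \eqref{eq:Df}.
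\end{proof}

By \eqref{eq:semifinite}, the equality in \eqref{eq:LHC} holds as written on every semifinite algebra. For $f(x)=x\log x$, Frenkel's formula on von Neumann algebras \cite{CFLS,KSLC} and \eqref{eq:tracef} show that Araki's relative entropy equals $\tau[\Delta-\I-\log\Delta]$.

For product states we use the following form of the theorem.

\begin{coro}\label{cor:product}
Let $\alpha>1$, let $\rho'\ll\sigma'$ be density matrices, and put $G(b)=\rho'^{1/2}(\I+b\sigma')^{-1}\rho'^{1/2}$. Then
\begin{align}
Q_\alpha(\rho\otimes\rho'\Vert\sigma\otimes\sigma')&=(\alpha-1)(\tau\otimes\Tr)\Big[\big(G(h_\sigma)^{1/2}(h_\rho\otimes\I)G(h_\sigma)^{1/2}\big)^\alpha\Big],\label{eq:prod}\\
Q_\alpha(\rho'\Vert\sigma')&=(\alpha-1)\int_0^\infty b^{\alpha-2}\Tr[G(b)^\alpha]\,\d b,\label{eq:single}
\end{align}
where $G(h_\sigma)$ is defined entrywise. If $\rho'=|\psi\rangle\langle\psi|$, one may replace $G$ by the scalar function $g(b)=\langle\psi|(\I+b\sigma')^{-1}|\psi\rangle$ and omit the matrix factor.
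\end{coro}
\begin{proof}
Apply \eqref{eq:traceQ} with $y=1$ to the product states. Exchanging $z^*z$ and $zz^*$ replaces $R_1$ by $(h_\rho^{1/2}\otimes\I)G(h_\sigma)(h_\rho^{1/2}\otimes\I)$. A second exchange gives \eqref{eq:prod}. Equation \eqref{eq:single} is the equality in \eqref{eq:LHC} with $t=1/b$. For pure $\rho'$ we have $G=g\,|\psi\rangle\langle\psi|$.
\end{proof}

\section{Relation to the sandwiched R\'enyi divergence}\label{sec:sandwiched}

We now prove \eqref{eq:intro2}. The use of \eqref{eq:ALT} for the upper bound follows \cite{BHT}.

\begin{theo}\label{thm:sandwiched}
Let $\alpha>1$. For normal states $\rho,\sigma$ on any von Neumann algebra and density matrices $\rho'\ll\sigma'$,
\begin{equation}\label{eq:upper}
Q_\alpha(\rho\otimes\rho'\Vert\sigma\otimes\sigma')\le\widetilde Q_\alpha(\rho\Vert\sigma)\,Q_\alpha(\rho'\Vert\sigma').
\end{equation}
In particular, $D_\alpha\le\widetilde D_\alpha$. Moreover, there are pure density matrices $\rho_n$ and faithful density matrices $\sigma_n$, depending only on $\alpha$, such that for all such $\rho,\sigma$,
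\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac{Q_\alpha(\rho\otimes\rho_n\Vert\sigma\otimes\sigma_n)}{Q_\alpha(\rho_n\Vert\sigma_n)}=\widetilde Q_\alpha(\rho\Vert\sigma),
\end{equation}
including when the right side is infinite.
\end{theo}
\begin{proof}
For \eqref{eq:upper} we may assume that $x$ in \eqref{eq:sand} exists. The matrix function $K(b)=b^qG(b)$ is bounded because $\rho'\ll\sigma'$. Put $\kappa(b)=\Tr[K(b)^\alpha]=b^{\alpha-1}\Tr[G(b)^\alpha]$. By \eqref{eq:prod}, \eqref{eq:ALT} and \eqref{eq:kappa},
\begin{align*}
\frac{Q_\alpha(\rho\otimes\rho'\Vert\sigma\otimes\sigma')}{\alpha-1}
&=(\tau\otimes\Tr)\Big[\big(K(h_\sigma)^{1/2}(x\otimes\I)K(h_\sigma)^{1/2}\big)^\alpha\Big]\\
&\le\tau\big[x^{\alpha/2}\kappa(h_\sigma)x^{\alpha/2}\big]=\tr x^\alpha\int_0^\infty\kappa(b)\,\frac{\d b}b.
\end{align*}
By \eqref{eq:single}, this is \eqref{eq:upper}.

We turn to \eqref{eq:limit}. If $\rho(\I-s(\sigma))>0$, all hockey-stick divergences of the product pair are at least this number, so both sides are infinite. Assume therefore that $s(\rho)\le s(\sigma)$.

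Take $\rho_n,\sigma_n,g,J,L,c$ from Lemma~\ref{lem:window} below. Let $P$ be the spectral projection of $h_\sigma$ on $J$, let $Z$ be the bounded operator $Ph_\sigma^{-q/2}$, and put $x_n=Zh_\rho Z$. Since $g(h_\sigma)\ge cZ^2$,
\[
\tau\big[(h_\rho^{1/2}g(h_\sigma)h_\rho^{1/2})^\alpha\big]\ge c^\alpha\tau[x_n^\alpha].
\]
Corollary~\ref{cor:product} and \eqref{eq:window} then give
\begin{equation}\label{eq:ratio}
\frac{Q_\alpha(\rho\otimes\rho_n\Vert\sigma\otimes\sigma_n)}{Q_\alpha(\rho_n\Vert\sigma_n)}\ge\frac n{n+1}\,\frac{\tau[x_n^\alpha]}{2L}.
\end{equation}

Fix $0\le a\in\M$ and put $y=h_\sigma^{q/2}ah_\sigma^{q/2}\in L^{1/q}(\M)$. By \eqref{eq:ALT} and \eqref{eq:kappa}, we have $\tau[(PyP)^{1/q}]\le2L\tr y^{1/q}$. Also $ZyZ=PaP$. The inequalities of H\"older and Young, applied to $x_n$ and $PyP$, give
\begin{equation}\label{eq:young}
\tau[x_n^\alpha]\ge\alpha\,\tau\big[h_\rho^{1/2}PaPh_\rho^{1/2}\big]-2L(\alpha-1)\tr y^{1/q}.
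\end{equation}

To evaluate the first term, write $J=[b_0\e^{-L},b_0\e^L]$. For a vector $\xi$,
\[
\int_{\mathbb R}\e^{\mathrm ist}\theta_s(P)\xi\,\d s=\frac{2\sin Lt}t\,(h_\sigma/b_0)^{\mathrm it}\xi,
\]
where imaginary powers vanish on the kernel of $h_\sigma$. Apply Plancherel's theorem to $s\mapsto a^{1/2}\theta_s(P)\xi$ and use \eqref{eq:H}. This yields
\[
\frac1{2L}\,\tau\big[h_\rho^{1/2}PaPh_\rho^{1/2}\big]=\int_{\mathbb R}\frac{\sin^2Lt}{\pi Lt^2}\,\rho\big(h_\sigma^{-\mathrm it}ah_\sigma^{\mathrm it}\big)\,\d t.
\]
Here $h_\sigma^{-\mathrm it}ah_\sigma^{\mathrm it}$ is fixed by $\theta$ and so lies in $\M$. The right side is the Fej\'er mean of a bounded continuous function. As $L\to\infty$ it tends to $\rho(s(\sigma)as(\sigma))=\rho(a)$.

By \eqref{eq:ratio} and \eqref{eq:young}, the lower limit of the ratios in \eqref{eq:limit} is at least $\alpha\rho(a)-(\alpha-1)\tr y^{1/q}$. Take the supremum over $a$ and use \eqref{eq:var}. Together with \eqref{eq:upper}, this proves \eqref{eq:limit}.
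\end{proof}

It remains to construct the auxiliary states.

\begin{lemm}\label{lem:window}
Let $\alpha>1$ and $n\ge1$. There are a pure density matrix $\rho_n=|\psi\rangle\langle\psi|$, a faithful density matrix $\sigma_n$, a constant $c>0$ and an interval $J=[b_0\e^{-L},b_0\e^L]$ with $L\ge n$, such that $g(b)=\langle\psi|(\I+b\sigma_n)^{-1}|\psi\rangle$ satisfies
\begin{equation}\label{eq:window}
b^qg(b)\ge c\ \text{ on }J,\qquad\int_0^\infty\big(b^qg(b)\big)^\alpha\frac{\d b}b\le\Big(1+\frac1n\Big)2Lc^\alpha.
\end{equation}
\end{lemm}
\begin{proof}
Let $\phi$ be the probability density proportional to $\e^{qs}/(1+\e^s)$. It is bounded, unimodal and exponentially decaying. Given $\varepsilon\in(0,1)$, we can therefore choose $\delta,T>0$ such that, for every real $s$,
\[
\delta\sum_{j\in\mathbb Z}\phi(s+j\delta)\le1+\varepsilon,\qquad\delta\sum_{j:\,|s+j\delta|\le T}\phi(s+j\delta)\ge1-\varepsilon.
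\]
Put $k(s)=\delta\sum_{|j\delta|\le L+T}\phi(s+j\delta)$. Then $k\ge1-\varepsilon$ on $[-L,L]$, and $\int k^\alpha\le(1+\varepsilon)^{\alpha-1}(2L+2T+\delta)$.

Index a basis by the integers $j$ with $|j\delta|\le L+T$. Let $b_0=\sum_j\e^{j\delta}$ and $\sigma_n=\operatorname{diag}(\e^{j\delta}/b_0)$, and let $\psi$ be a unit vector with $|\psi_j|^2$ proportional to $\e^{qj\delta}$. Then $b^qg(b)$ is a constant multiple of $k(\log(b/b_0))$. Choose first $\varepsilon$ small and then $L$ large.
\end{proof}

\section{Supermultiplicativity on product states}\label{sec:super}

Equation \eqref{eq:single} shows that $(\rho',\sigma')$ enters $Q_\alpha(\rho'\Vert\sigma')$ only through a scalar function. The arguments in the first two subsections decompose such a function into pieces on which the divergence of $(\rho,\sigma)$ merely rescales.

\subsection{A pure factor, for all $\alpha>1$}

\begin{theo}\label{thm:pure}
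Let $\rho,\sigma$ be normal states on any von Neumann algebra, and let $\rho'\ll\sigma'$ be density matrices with $\rho'$ pure. Then \eqref{eq:super} holds for every $\alpha>1$.
\end{theo}

Since a one-dimensional second factor gives equality, this proves \eqref{eq:intro3}. The proof rests on the following lemma. It is a rank-one relative of the positivity theorems of Stahl \cite{Sta} and Hein\"avaara \cite{Hei}; we prove it directly in Appendix~\ref{app}.

\begin{lemm}\label{lem:power}
Let $\mu$ be a probability measure on a compact interval $I\subset\mathbb R$, and let $\alpha>1$. There is a probability measure $\mu^{(\alpha)}$ on $I$ such that
\[
\Big(\int\frac{\d\mu(x)}{\zeta-x}\Big)^\alpha=\int\frac{\d\mu^{(\alpha)}(x)}{(\zeta-x)^\alpha},\qquad\zeta>\max I.
\]
\end{lemm}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Since $\rho'\ll\sigma'$, the function $g$ of Corollary~\ref{cor:product} is a finite positive combination of functions $(b-x)^{-1}$ with $x<0$. Apply Lemma~\ref{lem:power} and substitute $y=-1/x$. We obtain a finite positive measure $m$, compactly supported in $(0,\infty)$, with
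\[
g(b)^\alpha=\int(1+yb)^{-\alpha}\,\d m(y),\qquad b\ge0.
\]
As $(\alpha-1)\int_0^\infty b^{\alpha-2}(1+yb)^{-\alpha}\,\d b=y^{1-\alpha}$, equation \eqref{eq:single} becomes
\begin{equation}\label{eq:moment}
Q_\alpha(\rho'\Vert\sigma')=\int y^{1-\alpha}\,\d m(y).
\end{equation}

Put $X=g(h_\sigma)^{1/2}h_\rho\,g(h_\sigma)^{1/2}$. By \eqref{eq:prod}, the left side of \eqref{eq:super} is $(\alpha-1)\tau[X^\alpha]$, which we may assume to be finite. Let $W_y$ be the function $b\mapsto[(1+yb)g(b)]^{-1}$ applied to $h_\sigma$. These operators are bounded and norm continuous in $y$, and
\[
W_y^{1/2}XW_y^{1/2}=R_y,\qquad\int W_y^\alpha\,\d m(y)=\I.
\]
By \eqref{eq:traceQ} and \eqref{eq:ALT},
\[
y^{1-\alpha}Q_\alpha(\rho\Vert\sigma)\le(\alpha-1)\,\tau\big[X^{\alpha/2}W_y^\alpha X^{\alpha/2}\big].
\]
Integrate against $m$ and use \eqref{eq:moment}.
\end{proof}

\subsection{Qubits and noisy pure states, for $0<\alpha<2$}

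From here on all spaces are finite-dimensional. We consider Hermitian pairs $X,Y$ with the property
\begin{equation}\label{eq:R}
XY=YX,\quad\text{or some real linear combination of $\I,X,Y$ has rank one.}\tag{R}
\end{equation}
Every qubit pair satisfies \eqref{eq:R}: subtract the smaller eigenvalue from a nonscalar member, if there is one. In any dimension, \eqref{eq:R} holds if one of the two states is a mixture of a pure state, the maximally mixed state and the other state.

\begin{theo}\label{thm:qubit}
Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be pairs of density matrices, and suppose that $(\rho',\sigma')$ satisfies \eqref{eq:R}. Then \eqref{eq:super} holds for $\alpha\in(0,1)\cup(1,2)$.
\end{theo}

We use the trace of the Weyl functional calculus \cite{And}, which is closely related to the measure of \cite{Hei}. For Hermitian $A,B$ there is a distribution $\nu_{A,B}$ in two real variables $(a,b)$, supported in the joint numerical range $\{(\langle\xi|A|\xi\rangle,\langle\xi|B|\xi\rangle):\|\xi\|=1\}$, such that for smooth $\varphi$ and real $x,y$,
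\begin{equation}\label{eq:weyl}
\nu_{A,B}[\varphi(xa+yb)]=\Tr\varphi(xA+yB),\qquad\nu_{A,B}[a\,\varphi(b)]=\Tr[A\,\varphi(B)].
\end{equation}
The second identity follows from the first by differentiating at $x=0$.

\begin{lemm}\label{lem:chart}
Let $\ell_0,\ell_1,\ell_2$ be real affine functions of $(a,b)$. Put $L_i=\ell_i(A,B)$, assume $L_0>0$, and set $L_i'=L_0^{-1/2}L_iL_0^{-1/2}$. Then $\nu_{L_1',L_2'}$ is the image of $\nu_{A,B}$ under $(\ell_1/\ell_0,\ell_2/\ell_0)$.
\end{lemm}
\begin{proof}
The substitution $\xi\mapsto L_0^{1/2}\xi$ shows that the map takes one numerical range onto the other. The two distributions agree on constants. For small $x,y$, both take the value
\[
\log\det(L_0+xL_1+yL_2)-\log\det L_0
\]
on the function $\log(1+xa+yb)$. Differentiating at $x=y=0$ shows that they agree on all polynomials. As they have compact support, they are equal.
\end{proof}

The main step is a determinant inequality.

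\begin{prop}\label{prop:det}
Let $A,B,X,Y>0$, and suppose that $X,Y$ satisfy \eqref{eq:R}. Then
\begin{equation}\label{eq:det}
\log\det(\I+A\otimes X+B\otimes Y)\le\nu_{A,B}\big[\log\det(\I+aX+bY)\big].
\end{equation}
Equality holds if $X$ and $Y$ commute.
\end{prop}
\begin{proof}
For commuting $X,Y$, diagonalize them and use \eqref{eq:weyl}. Otherwise the $m\times m$ matrices $(X_0,X_1,X_2)=(\I,X,Y)$ are linearly independent, and $vv^*=\sum_ir_iX_i$ for some $v\ne0$. Since $vv^*$ is singular, some $r_j$ is negative.

Put $X_j'=X_j+vv^*/|r_j|$, and $X_i'=X_i$ for $i\ne j$. These three positive definite matrices span a plane. The cone they generate is therefore generated by two of them, say $D_0$ and $D_1$. Hence
\[
\I+aX+bY=\ell_0D_0+\ell_1D_1-\ell_2\,vv^*,
\]
where each $\ell_i$ is a nonzero affine function of $(a,b)$ with nonnegative coefficients. In particular $L_i=\ell_i(A,B)>0$. In the notation of Lemma~\ref{lem:chart}, write $S=L_1'$ and $T=L_2'$, and use $(s,t)$ for the corresponding variables. Set
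\[
D(s)=D_0+sD_1,\qquad h(s)=\frac1{\langle v|D(s)^{-1}|v\rangle},\qquad\varphi(s)=\log\det D(s)-\log h(s).
\]

Congruence by $L_0^{-1/2}\otimes\I$ takes $\I+A\otimes X+B\otimes Y$ to $D(S)-T\otimes vv^*$, where $D(S)=\I\otimes D_0+S\otimes D_1$. Testing its positivity on vectors $D(S)^{-1}(\xi\otimes v)$ gives $h(S)-T>0$. Sylvester's determinant identity gives
\begin{equation}\label{eq:factor}
\log\det(\I+A\otimes X+B\otimes Y)=m\log\det L_0+\Tr\varphi(S)+\log\det(h(S)-T).
\end{equation}
The same statements hold with positive scalars $a,b$ in place of $A,B$. In particular, $h(s)-t>0$ on the numerical range of $(S,T)$. Apply $\nu_{A,B}$ to the scalar form of \eqref{eq:factor}. By \eqref{eq:weyl} and Lemma~\ref{lem:chart}, the first two terms on the right are reproduced exactly. It remains to show that
\begin{equation}\label{eq:core}
\log\det(h(S)-T)\le\nu_{S,T}[\log(h(s)-t)].
\end{equation}

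The function $1/h$ is a finite positive combination of functions $(s+c)^{-1}$ with $c>0$. Hence $h$ is a Bernstein function, and $\e^{-rh}$ is completely monotone for every $r>0$ \cite[Chapters 3 and 7]{SSV}. So there is a random variable $\eta\ge0$ with $\e^{-rh(s)}=\e^{-rh(0)}\,\mathbb E\,\e^{-\eta s}$.

Lieb's theorem \cite[Theorem 6]{Lie} states that $Z\mapsto\Tr\exp(H+\log Z)$ is concave on positive definite matrices, for every Hermitian $H$. Combining it with Jensen's inequality, as in \cite{Tro}, we obtain
\[
\Tr\e^{-r(h(S)-T)}\ge\e^{-rh(0)}\,\mathbb E\Tr\e^{rT-\eta S}=\nu_{S,T}\big[\e^{-r(h(s)-t)}\big].
\]
The expectation commutes with $\nu_{S,T}$ because $s$ is bounded away from zero near its support, so each derivative of $\e^{-\eta s}$ is bounded there uniformly in $\eta$. Finally, insert this inequality into $\log x=\int_0^\infty(\e^{-r}-\e^{-rx})\,\d r/r$. The integral converges with all derivatives, locally uniformly for $x>0$. This proves \eqref{eq:core}.
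\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qubit}]
We first reduce to faithful states. If $\alpha>1$ and $\rho\not\ll\sigma$ or $\rho'\not\ll\sigma'$, the left side of \eqref{eq:super} is infinite. In the remaining cases, replace each state $\omega$ by $(\omega+\varepsilon\I)/\Tr[\omega+\varepsilon\I]$. This preserves \eqref{eq:R}, as well as any bound $\rho\le\lambda\sigma$ or $\rho'\le\lambda\sigma'$. Since $0\le1-E_\gamma\le\min\{1,\gamma\}$, dominated convergence applies to \eqref{eq:Q} as $\varepsilon\to0$.

Next we express $Q_\alpha$ through determinants. For $1<\alpha<2$ we start from \eqref{eq:single}. For $\alpha<1$, equations \eqref{eq:semifinite} and \eqref{eq:count} give
\[
1-E_\gamma(\rho\Vert\sigma)=\gamma\int_0^\infty\Big(\Tr\{\rho/t>\gamma\}-\Tr\{\rho^{1/2}(\sigma+t\I)^{-1}\rho^{1/2}>\gamma\}\Big)\d t.
\]
The integrand is nonnegative. Tonelli's theorem and $t=1/v$ give the following variant of a formula in \cite{BHT}:
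\[
Q_\alpha(\rho\Vert\sigma)=(1-\alpha)\int_0^\infty v^{\alpha-2}\Big(\Tr\rho^\alpha-\Tr\big[(\rho^{1/2}(\I+v\sigma)^{-1}\rho^{1/2})^\alpha\big]\Big)\d v.
\]
By scaling, $x^\alpha$ is a positive multiple of $\int_0^\infty\log(1+ux)u^{-\alpha-1}\d u$ for $\alpha<1$, and of $\int_0^\infty(ux-\log(1+ux))u^{-\alpha-1}\d u$ for $1<\alpha<2$. In both cases, therefore,
\begin{equation}\label{eq:mellin}
Q_\alpha(\rho\Vert\sigma)=C_\alpha\iint\Lambda(u\rho,v\sigma)\,u^{-\alpha}v^{\alpha-1}\,\frac{\d u\,\d v}{uv},\qquad C_\alpha>0,
\end{equation}
where the integral is over $(0,\infty)^2$ and
\[
\Lambda(A,B)=\log\det(\I+B)-\log\det(\I+A+B)+
\begin{cases}\log\det(\I+A),&\alpha<1,\\ \Tr[A(\I+B)^{-1}],&\alpha>1,\end{cases}
\]
is nonnegative.

Write $\nu=\nu_{\rho,\sigma}$ and $F(u,v)=\Lambda(u\rho',v\sigma')$. Proposition~\ref{prop:det} applies to the second term of $\Lambda$, and \eqref{eq:weyl} evaluates the other two exactly. Hence
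\begin{equation}\label{eq:pointwise}
\Lambda(u\,\rho\otimes\rho',v\,\sigma\otimes\sigma')\ge\nu[F(ua,vb)],\qquad u,v>0.
\end{equation}

Since $\nu$ is only a distribution, we smooth before integrating. Take a smooth $\chi\ge0$, compactly supported in $(0,\infty)^2$, with $\iint\chi(x,y)x^\alpha y^{1-\alpha}\frac{\d x\,\d y}{xy}=1$. Evaluate \eqref{eq:pointwise} at $(ux,vy)$ and integrate against $\chi(x,y)\frac{\d x\,\d y}{xy}$. The right side becomes
\[
\iint F(ux,vy)\,\chi_\nu(x,y)\,\frac{\d x\,\d y}{xy},\qquad\chi_\nu(x,y)=\nu[\chi(x/a,y/b)],
\]
and $\chi_\nu$ is smooth with compact support in $(0,\infty)^2$. Now integrate in $(u,v)$ with the weight in \eqref{eq:mellin}. Fubini's theorem gives
\[
Q_\alpha(\rho\otimes\rho'\Vert\sigma\otimes\sigma')\ge Q_\alpha(\rho'\Vert\sigma')\iint\chi_\nu(x,y)x^\alpha y^{1-\alpha}\frac{\d x\,\d y}{xy}=Q_\alpha(\rho'\Vert\sigma')\,\nu[a^\alpha b^{1-\alpha}].
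\]
For a one-dimensional second factor, \eqref{eq:pointwise} is an equality. That case shows that $\nu[a^\alpha b^{1-\alpha}]=Q_\alpha(\rho\Vert\sigma)$, which completes the proof.
\end{proof}

\subsection{Order two and tensor powers}

\begin{prop}\label{prop:two}
For $\alpha=2$, inequality \eqref{eq:super} holds for all density matrices.
\end{prop}
\begin{proof}
We may assume $\rho\ll\sigma$ and $\rho'\ll\sigma'$, and restrict to the supports of $\sigma$ and $\sigma'$. Put $\lambda(b,b')=\int_0^\infty[(t+b)(t+b')]^{-1}\d t$. In an eigenbasis of $\sigma$, equation \eqref{eq:LHC} reads $Q_2(\rho\Vert\sigma)=\sum_{i,j}|\rho_{ij}|^2\lambda(\sigma_i,\sigma_j)$. Since $|\rho'_{kl}|=|\rho'_{lk}|$, it suffices to prove
\[
\lambda(bx,b'x')+\lambda(bx',b'x)\ge2\lambda(b,b')\lambda(x,x').
\]
Let $y$ be uniformly distributed between $x$ and $x'$. Then $\mathbb E(t+by)^{-2}=[(t+bx)(t+bx')]^{-1}$ and $\mathbb E\,y^{-1}=\lambda(x,x')$. By the arithmetic--geometric mean and Cauchy--Schwarz inequalities,
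\[
\frac1{(t+bx)(t+b'x')}+\frac1{(t+bx')(t+b'x)}\ge2\sqrt{\mathbb E(t+by)^{-2}\,\mathbb E(t+b'y)^{-2}}\ge2\,\mathbb E\frac1{(t+by)(t+b'y)}.
\]
Integrate over $t$ and use $\lambda(by,b'y)=\lambda(b,b')/y$.
\end{proof}

Together, the upper and lower bounds control the contribution of each additional copy.

\begin{coro}
Let $\rho\ll\sigma$ be density matrices, let $\alpha>1$, and put $d_n=D_\alpha(\rho^{\otimes n}\Vert\sigma^{\otimes n})$. Then $d_{n+1}-d_n\le\widetilde D_\alpha(\rho\Vert\sigma)$ for all $n$. Moreover, $d_{n+1}-d_n\ge D_\alpha(\rho\Vert\sigma)$ if $\rho$ is pure, or $\alpha=2$, or $\alpha<2$ and $(\rho,\sigma)$ satisfies \eqref{eq:R}.
\end{coro}
\begin{proof}
For the upper bound, use \eqref{eq:upper} with the $n$ copies as the second factor. For the lower bound, use Theorem~\ref{thm:pure}, Proposition~\ref{prop:two} or Theorem~\ref{thm:qubit} with the $n$ copies as the first factor.
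\end{proof}

\section{Conclusions}\label{sec:conclusions}

The trace representation of \cite{LHC} holds on every von Neumann algebra once its integral is read as the trace of the crossed product. For $\alpha>1$ it leads to sharp bounds on the divergence that $(\rho,\sigma)$ adds to a finite-dimensional pair $\rho'\ll\sigma'$ with $\rho'$ pure. The lower bound is the layer cake divergence and the upper bound is the sandwiched divergence.

The upper bound holds for mixed $\rho'$ as well. Whether \eqref{eq:super} holds for all pairs and all orders remains open. In the proof of Theorem~\ref{thm:qubit}, condition \eqref{eq:R} is needed only for \eqref{eq:det}. A proof of that inequality for all positive definite $X,Y$ would therefore settle the matrix case for $0<\alpha<2$.

\appendix
\section{Proof of Lemma~\ref{lem:power}}\label{app}

Let $C(\zeta)=\int(\zeta-x)^{-1}\d\mu(x)$. Near infinity, $C$ has an inverse $K(w)=w^{-1}+R(w)$. Choose $r>0$ such that $R$ is holomorphic and $K$ is injective on a neighbourhood of $|w|\le r$.

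We use the free compression theorem of Nica and Speicher \cite[Theorem 14.10]{NS}. If a self-adjoint element with law $\mu$ is compressed by a free projection of trace $1-a$, where $0<a<1$, then its law in the compressed algebra has $R$-transform $R((1-a)w)$. This law is supported in $I$. Let $\mu_a$ be $1-a$ times this law. The Cauchy transform of $\mu_a$ then has the inverse
\[
K_a(w)=K(w)-a/w.
\]
Define
\[
\mu^{(\alpha)}=\alpha(\alpha-1)\int_0^1a^{\alpha-2}\mu_a\,\d a.
\]
This is a positive measure on $I$ of mass $\alpha(\alpha-1)\int_0^1a^{\alpha-2}(1-a)\,\d a=1$.

For a polynomial $p$, Cauchy's formula, the substitution $\zeta=K_a(w)$ and an integration by parts give
\[
\int p'\,\d\mu_a=\operatorname{Res}_{w=0}p(K_a(w))=\frac1{2\pi\mathrm i}\oint_{|w|=r}p(K_a(w))\,\d w.
\]
For large real $\zeta$, this extends by power series to $p(x)=(\zeta-x)^{1-\alpha}/(\alpha-1)$, uniformly in $a$. Hence
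\[
\Phi(\zeta):=\int\frac{\d\mu^{(\alpha)}(x)}{(\zeta-x)^\alpha}=\frac\alpha{2\pi\mathrm i}\oint_{|w|=r}\int_0^1a^{\alpha-2}\Big(\zeta-K(w)+\frac aw\Big)^{1-\alpha}\d a\,\d w.
\]
Differentiate in $\zeta$ and use
\[
(\alpha-1)\int_0^1a^{\alpha-2}(u+av)^{-\alpha}\,\d a=\frac{(u+v)^{1-\alpha}}u
\]
with $u=\zeta-K(w)$ and $v=1/w$. This gives
\[
\Phi'(\zeta)=-\frac\alpha{2\pi\mathrm i}\oint_{|w|=r}\frac{(\zeta-R(w))^{1-\alpha}}{\zeta-K(w)}\,\d w.
\]
The only pole inside the contour is at $w=C(\zeta)$. There $\zeta-R(w)=1/C(\zeta)$ and $K'(w)=1/C'(\zeta)$. Therefore $\Phi'=\alpha C^{\alpha-1}C'$. Both $\Phi$ and $C^\alpha$ vanish at infinity, so they agree for large $\zeta$. By analyticity they agree for all $\zeta>\max I$. \qed

\end{document}
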